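\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\LF}{L^{2}_{\mathbb{F}}}
\newcommand{\LP}{L^{2}_{\mathcal{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dN}{\cdot d\widetilde{N}}

\title{A short proof of the characterization of closed-loop Nash equilibria
for linear-quadratic games with Markovian jumps in infinite horizon}
\author{Claude}
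\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Li and Zhang characterized the stabilizing closed-loop Nash equilibria of an
inhomogeneous two-person linear-quadratic (LQ) differential game, whose only
source of randomness is a finite Markov chain, by coupled algebraic Riccati
equations (CAREs) and backward stochastic differential equations (BSDEs) in
infinite horizon. We give a short, self-contained proof of their theorem, with
two misprinted signs corrected. The only sign condition we need is that each
player's weight on their own control is positive definite. The linear BSDE is
solved by an explicit formula and estimated by duality. Both implications of the
theorem then come from one identity for the cost. For necessity, we observe that
the extra cost of a fixed deviation is a nonnegative affine function of the
initial state, and is therefore constant. Neither dynamic programming nor a
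maximum principle is used. Two explicit examples complete the paper.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\alpha$ be a right-continuous Markov chain with state space
$\cS=\{1,\dots,D\}$ and generator $(\pi_{ij})$ on a complete probability space
$(\Omega,\mathcal F,\mathbb P)$, and let $\mathbb F=\{\mathcal F_t\}_{t\ge0}$ be
its augmented natural filtration. All initial regimes enter the problem, so we
take $\mathbb P(\alpha_0=i)>0$ for each $i$ and write $\mathbb P_i$, $\E_i$ for
probability and expectation given $\alpha_0=i$. (If the laws $\mathbb P_i$ are
given first, let $\mathbb P$ be their average.) For a Euclidean space
$\mathbb H$, the spaces $\LF(\mathbb H)$ and $\LP(\mathbb H)$ consist of the
progressively measurable, respectively predictable, processes with
\[
\|\varphi\|^2\triangleq\E\int_0^\infty|\varphi(t)|^2dt<\infty .
\]
Equalities in these spaces hold $dt\otimes d\mathbb P$-a.e. An element of $\LF$
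agrees a.e.\ with a predictable process, namely the left derivative of its
primitive, so either space may be used for controls. We write $\mathbb S^n$ for
the symmetric $n\times n$ matrices and $\mathbb S^n_+$ for the positive definite
ones. The set of $\cS$-indexed families of elements of $\mathbb B$ is
$\cD(\mathbb B)$. In differential equations and time integrals, a family of
matrices written without an argument is evaluated at $\alpha_t$. Algebraic
equations between such families are meant to hold at every $i\in\cS$.

Two players steer the $\R^n$-valued state
\begin{equation}\label{state}
\dot X=AX+B_1u_1+B_2u_2+b,\qquad X(0)=x,\quad\alpha_0=i,
\end{equation}
and Player $k\in\{1,2\}$, who chooses $u_k\in\LP(\R^{m_k})$, pays
\begin{equation}\label{cost}
\begin{aligned}
J_k(x,i;u_1,u_2)\triangleq\E_i\int_0^\infty\Big[&\ip{Q^kX}{X}
+2\sum_{r=1}^2\ip{S^k_rX}{u_r}+\sum_{r,s=1}^2\ip{R^k_{rs}u_s}{u_r}\\
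&+2\ip{q^k}{X}+2\sum_{r=1}^2\ip{\rho^k_r}{u_r}\Big]dt .
\end{aligned}
\end{equation}
Our standing assumptions are, for $k,r,s\in\{1,2\}$,
\begin{equation}\label{standing}
\begin{gathered}
A\in\cD(\R^{n\times n}),\quad B_r\in\cD(\R^{n\times m_r}),\quad
Q^k\in\cD(\mathbb S^n),\quad S^k_r\in\cD(\R^{m_r\times n}),\\
R^k_{rs}=(R^k_{sr})^\top\in\cD(\R^{m_r\times m_s}),\quad
R^k_{kk}\in\cD(\mathbb S^{m_k}_+),\\
b,q^k\in\LF(\R^n),\quad\rho^k_r\in\LF(\R^{m_r}).
\end{gathered}
\end{equation}
Controls are \emph{admissible} for $(x,i)$ if they and the resulting state are
square integrable with respect to $dt\otimes d\mathbb P_i$. Only their values on
$\{\alpha_0=i\}$ matter.

\medskip\noindent
\textbf{Problem (M-GLQ).} For each $(x,i)$, find admissible controls from which
neither player can profitably make a unilateral admissible deviation.

\medskip
We are concerned with the closed-loop form of this problem. The players announce
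stabilizing strategies $u_k=\Theta_kX+\nu_k$ that must serve for all $(x,i)$,
and the opponent of a deviating player keeps using the announced feedback; see
Definition~\ref{def:nash}.

For deterministic affine-quadratic games in infinite horizon, feedback equilibria
were characterized by Engwerda and Salmah \cite{ES}. Sun and Yong
\cite{SY14,SY19} developed the closed-loop theory of inhomogeneous stochastic LQ
games in finite horizon, and Sun, Yong and Zhang \cite{SYZ} treated the zero-sum
case in infinite horizon, together with the linear BSDE that it requires. The
characterization for Problem (M-GLQ) is the main theorem of Wu, Li and Zhang
\cite{WLZ}. Related control problems and games with regime switching are studied
in \cite{WLZ2,WLXZ}.

The proof in \cite{WLZ} has two long parts. The BSDE is solved by finite-horizon
approximation, using a two-step a priori estimate for
$\ip{P(\alpha)^{-1}Y}{Y}$. Necessity for a single player then passes through a
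forward-backward optimality system, a reduction to the homogeneous problem, the
quadratic form of the value function, dynamic programming, the maximal solution
of a matrix inequality and Schur's lemma. Recent arguments for related
homogeneous models, where no BSDE occurs, also rely on dynamic programming for
necessity. Ding, Wu, Xiong and Zhang \cite[Theorem~3.1]{DWXZ} combine it with
Schur's lemma, and Wang, Li, Fan, Shen and Xu \cite[Lemma~2]{WLFSX} use the
Hamilton--Jacobi--Bellman equation.

In this paper both parts are replaced by short arguments. First, the solution of
the BSDE is written down, and its $L^2$ bound is the adjoint of the bound for the
state equation. Second, we compute the cost of an arbitrary control relative to
the given feedback $\Theta$. The formula shows that the extra cost of a fixed
deviation is affine in $x$. If this cost is nonnegative for every $x$, its linear
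part vanishes, and this yields the Riccati equation. What remains is to complete
a square. From stochastic calculus we use only the product rule and two textbook
facts on point processes, (F1) and (F2) below.

Several ingredients are known. Evaluating a feedback by a Lyapunov equation goes
back at least to Kleinman \cite{K}. Lyapunov equations describe equilibria in
\cite{SY19}, and a homogeneous analogue of our cost identity gives sufficiency in
\cite{WLFSX}. The independence of a closed-loop strategy from $x$ is exploited in
\cite{SY14,WLZ} by subtracting two optimality systems; we apply that idea directly
to the cost. The conditional expectation formula for linear BSDEs is classical
(see \cite{EPQ}), and duality estimates for adjoint equations in infinite horizon
appear in \cite{OV,OTV}. The final step from one player to two is the usual
substitution, as in \cite{WLZ}.

Section~\ref{sec:prelim} treats the linear equations. Section~\ref{sec:LQ} solves
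the problem of one player, and Section~\ref{sec:game} deduces the theorem for the
game. Section~\ref{sec:examples} contains the examples.

\section{Preliminary results}\label{sec:prelim}

Let $N_j(t)$ count the jumps of $\alpha$ into $j$ during $(0,t]$, and put
\[
\lambda_j(t)\triangleq\pi_{\alpha_{t-}j}\mathbb I_{\{\alpha_{t-}\ne j\}},\qquad
\widetilde N_j(t)\triangleq N_j(t)-\int_0^t\lambda_j\,ds,\qquad
z\dN\triangleq\sum_{j=1}^Dz_j\,d\widetilde N_j .
\]
The filtration $\mathbb F$ is right-continuous, and martingales are taken
c\`adl\`ag. We use the following facts \cite[Chapters II and III]{B}.
\begin{itemize}
\item[(F1)] If $\zeta$ is predictable and
$\E\int_0^T\sum_j\lambda_j|\zeta_j|\,dt<\infty$, then $\int_0^\cdot\zeta\dN$ is a
martingale on $[0,T]$.
\item[(F2)] Every $\mathbb F$-martingale $M$ with $\E|M(t)|^2<\infty$ for all $t$
has the form $M=M(0)+\int_0^\cdot\zeta\dN$, where $\zeta$ is predictable and
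$\E\int_0^T\sum_j\lambda_j|\zeta_j|^2dt<\infty$ for all $T$.
\end{itemize}

In this section $A\in\cD(\R^{n\times n})$ is arbitrary. For $h,f\in\LF(\R^n)$,
consider on $[0,\infty)$ the equations
\begin{gather}
\dot X=AX+h,\qquad X(0)=x,\label{fwd}\\
d\eta=-(A^\top\eta+f)\,dt+z\dN.\label{bwd}
\end{gather}
An \emph{$L^2$-solution} of \eqref{bwd} is a pair
$(\eta,z)\in\LF(\R^n)\times\cD(\LP(\R^n))$, with $\eta$ c\`adl\`ag, that
satisfies the equation on every bounded interval. Let $\dot\Phi=A\Phi$ and
$\Phi(0)=I$. On bounded intervals, $\Phi$ and $\Phi^{-1}$ are bounded by
deterministic constants. Hence the solution
\begin{equation}\label{voc}
X(s)=\Phi(s)\Big[x+\int_0^s\Phi(t)^{-1}h(t)\,dt\Big]
\end{equation}
of \eqref{fwd} is square integrable on $[0,T]\times\Omega$ for every $T$. Define
a linear map $\sA$ of $\cD(\mathbb S^n)$ into itself by
\[
(\sA P)(i)\triangleq P(i)A(i)+A(i)^\top P(i)+\sum_{j=1}^D\pi_{ij}P(j).
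\]
For $P\in\cD(\mathbb S^n)$, the product rule gives
\begin{align}
d\ip{PX}{X}&=\big[\ip{(\sA P)X}{X}+2\ip{PX}{h}\big]dt
+\sum_j\ip{(P(j)-P(\alpha_{t-}))X}{X}\,d\widetilde N_j,\label{prod1}\\
d\ip{\eta}{X}&=\big[\ip{\eta}{h}-\ip{f}{X}\big]dt
+\sum_j\ip{z_j}{X}\,d\widetilde N_j.\label{prod2}
\end{align}

\begin{lem}\label{lem:ibp}
Let $P\in\cD(\mathbb S^n)$, let $X\in\LF(\R^n)$ solve \eqref{fwd}, and let
$(\eta,z)$ be an $L^2$-solution of \eqref{bwd}. Then, for every $i\in\cS$,
\begin{equation}\label{ibp}
\ip{P(i)x+2\E_i\eta(0)}{x}
+\E_i\int_0^\infty\big[\ip{(\sA P)X-2f}{X}+2\ip{PX+\eta}{h}\big]dt=0 .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{prod1}, \eqref{prod2} and (F1), the left side of \eqref{ibp} with
$\int_0^T$ in place of $\int_0^\infty$ equals
$\E_i\ip{P(\alpha_T)X(T)+2\eta(T)}{X(T)}$. This function of $T$ therefore
converges to the left side of \eqref{ibp}. It is also integrable on $[0,\infty)$,
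so its limit is zero.
\end{proof}

The notion of stability is that of \cite{WLZ}.

\medskip\noindent
\textbf{Condition (A).} There is $W\in\cD(\mathbb S^n_+)$ with $\sA W<0$.

\begin{prop}\label{prop:fwd}
Suppose that $A$ satisfies Condition (A). Then:
\begin{itemize}
\item[(a)] there is a constant $K$ such that the solution of \eqref{fwd}
satisfies $\|X\|\le K(|x|+\|h\|)$ for all $x$ and $h$;
\item[(b)] $\sA$ is invertible.
\end{itemize}
\end{prop}

\begin{proof}
(a) Scale $W$ so that $\sA W\le-2I$. Since $2\ip{WX}{h}\le|X|^2+|Wh|^2$, formula
\eqref{prod1} and (F1) give
\[
0\le\E\ip{W(\alpha_T)X(T)}{X(T)}
\le\E\ip{W(\alpha_0)x}{x}+\E\int_0^T\big(|Wh|^2-|X|^2\big)dt .
\]
Now let $T\to\infty$.

(b) If $\sA P=0$, then (a) and Lemma~\ref{lem:ibp}, with $h,f,\eta,z$ all zero,
give $\ip{P(i)x}{x}=0$ for all $x$ and $i$. Thus $\sA$ is an injective linear map
of a finite-dimensional space into itself.
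\end{proof}

\begin{thm}\label{thm:bsde}
If $A$ satisfies Condition (A) and $f\in\LF(\R^n)$, then \eqref{bwd} has an
$L^2$-solution.
\end{thm}

\begin{proof}
The columns of $\Phi$ belong to $\LF(\R^n)$ by Proposition~\ref{prop:fwd}(a), so
$\E\int_0^\infty|\Phi^\top f|\,ds<\infty$. Define
\[
M(t)\triangleq\E\Big[\int_0^\infty\Phi^\top f\,ds\,\Big|\,\mathcal F_t\Big],
\qquad
\eta(t)\triangleq\Phi(t)^{-\top}\Big[M(t)-\int_0^t\Phi^\top f\,ds\Big].
\]
For $r>0$ let $h(t)=\eta(t)\mathbb I_{\{t\le r,\ |\eta(t)|\le r\}}$, and let $X$
solve \eqref{fwd} with $x=0$. The process $\Phi^{-1}h$ is adapted and bounded,
and vanishes after time $r$. The tower property, Fubini's theorem and \eqref{voc}
therefore yield
\begin{align*}
\|h\|^2=\E\int_0^\infty\ip{\eta}{h}\,dt
&=\E\int_0^\infty\!\!\int_t^\infty
\ip{\Phi(s)^\top f(s)}{\Phi(t)^{-1}h(t)}\,ds\,dt\\
&=\E\int_0^\infty\ip{f}{X}\,ds\le K\|f\|\,\|h\| .
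\end{align*}
Letting $r\to\infty$ gives $\|\eta\|\le K\|f\|$.

In particular, there are times $T_p\to\infty$ at which $\E|\eta(T_p)|^2$ is
finite and tends to zero. Each
$M(T_p)=\Phi(T_p)^\top\eta(T_p)+\int_0^{T_p}\Phi^\top f\,ds$ is square
integrable, and hence so is each $M(t)$. By (F2), $dM=\zeta\dN$. We may take
$\zeta_j=0$ where $\lambda_j=0$, since this does not change the integral. With
$z_j\triangleq\Phi^{-\top}\zeta_j$, the product rule gives \eqref{bwd} and
\[
d|\eta|^2=\Big[\sum_j\lambda_j|z_j|^2-2\ip{\eta}{A^\top\eta+f}\Big]dt
+\sum_j\ip{2\eta(t-)+z_j}{z_j}\,d\widetilde N_j .
\]
The last term is a martingale by (F1). Integrating over $[0,T_p]$, taking
expectations and letting $p\to\infty$, we find
\[
\E\int_0^\infty\sum_j\lambda_j|z_j|^2dt\le2\|\eta\|\,\|A^\top\eta+f\|<\infty .
\]
Since $\lambda_j$ takes finitely many values and $z_j=0$ where $\lambda_j=0$, it
follows that $z_j\in\LP(\R^n)$.
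\end{proof}

\section{The LQ problem in infinite horizon}\label{sec:LQ}

We turn to a single player, with state equation and cost
\begin{gather*}
\dot X=AX+Bu+b,\qquad X(0)=x,\quad\alpha_0=i,\\
J(x,i;u)\triangleq\E_i\int_0^\infty
\big[\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}+2\ip{q}{X}+2\ip{\rho}{u}\big]dt .
\end{gather*}
Here $A\in\cD(\R^{n\times n})$, $B,S^\top\in\cD(\R^{n\times m})$,
$Q\in\cD(\mathbb S^n)$, $R\in\cD(\mathbb S^m_+)$, $b,q\in\LF(\R^n)$ and
$\rho\in\LF(\R^m)$. No sign condition is placed on $Q$.

\medskip\noindent
\textbf{Problem (M-LQ).} For each $(x,i)$, minimize $J(x,i;\cdot)$ over the
admissible controls.

\medskip
Call $\Theta\in\cD(\R^{m\times n})$ a \emph{stabilizer} if
$A_\Theta\triangleq A+B\Theta$ satisfies Condition (A). We apply
Section~\ref{sec:prelim} to $A_\Theta$, and write $\sA_\Theta$ and $\Phi_\Theta$
accordingly. For a stabilizer $\Theta$ and $w\in\LP(\R^m)$, let $X^{x,w}$ solve
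\[
\dot X=A_\Theta X+Bw+b,\qquad X(0)=x,
\]
and set $J_\Theta(x,i;w)\triangleq J(x,i;\Theta X^{x,w}+w)$. The control
$\Theta X^{x,w}+w$ is admissible by Proposition~\ref{prop:fwd}(a). Conversely, if
$u$ is admissible for $(x,i)$ and has state $X$, then it is of this form under
$\mathbb P_i$, with $w=(u-\Theta X)\mathbb I_{\{\alpha_0=i\}}$. This gives the
equivalence in the next definition.

\begin{defn}\label{def:opt}
A pair $(\Theta,\nu)\in\cD(\R^{m\times n})\times\LP(\R^m)$ is \emph{closed-loop
optimal} if $\Theta$ is a stabilizer and $J_\Theta(x,i;\nu)\le J(x,i;u)$ for all
$(x,i)$ and all admissible $u$. Equivalently, $\Theta$ is a stabilizer and
\begin{equation}\label{opt}
J_\Theta(x,i;\nu)\le J_\Theta(x,i;w)\qquad
\text{for all }(x,i,w)\in\R^n\times\cS\times\LP(\R^m).
\end{equation}
\end{defn}

For $P\in\cD(\mathbb S^n)$ put
\[
\cM\triangleq\sA P+Q,\qquad \cL\triangleq PB+S^\top,\qquad
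Q_\Theta\triangleq Q+S^\top\Theta+\Theta^\top S+\Theta^\top R\Theta .
\]
To a stabilizer $\Theta$ we attach two linear equations:
\begin{gather}
\sA_\Theta P+Q_\Theta\equiv
\cM+\cL\Theta+\Theta^\top\cL^\top+\Theta^\top R\Theta=0,\label{lyap}\\
d\eta=-\big[A_\Theta^\top\eta+Pb+q+\Theta^\top\rho\big]dt+z\dN.\label{lin}
\end{gather}
The first has a solution $P$ by Proposition~\ref{prop:fwd}(b), and the second then
has an $L^2$-solution by Theorem~\ref{thm:bsde}.

\begin{lem}\label{lem:cost}
Let $\Theta$ be a stabilizer, let $P$ solve \eqref{lyap}, and let $(\eta,z)$ be
an $L^2$-solution of \eqref{lin}. Set $G\triangleq R\Theta+\cL^\top$ and
$\widetilde\rho\triangleq B^\top\eta+\rho$. Then, for all $(x,i,w)$,
\begin{equation}\label{identity}
J_\Theta(x,i;w)=c(x,i)+\E_i\int_0^\infty
\big[\ip{Rw}{w}+2\ip{GX^{x,w}+\widetilde\rho}{w}\big]dt,
\end{equation}
where $c(x,i)\triangleq\ip{P(i)x+2\E_i\eta(0)}{x}
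+2\E_i\int_0^\infty\ip{\eta}{b}\,dt$ does not depend on $w$.
\end{lem}

\begin{proof}
Write $X=X^{x,w}$. The running cost of $u=\Theta X+w$ is
\[
\ip{Q_\Theta X}{X}+2\ip{q+\Theta^\top\rho}{X}
+2\ip{(S+R\Theta)X+\rho}{w}+\ip{Rw}{w}.
\]
Apply Lemma~\ref{lem:ibp} to $A_\Theta$, with $h=Bw+b$ and
$f=Pb+q+\Theta^\top\rho$. By \eqref{lyap}, the integrand in \eqref{ibp} is
\[
-\ip{Q_\Theta X}{X}-2\ip{q+\Theta^\top\rho}{X}
+2\ip{B^\top PX+B^\top\eta}{w}+2\ip{\eta}{b}.
\]
Adding the left side of \eqref{ibp} to the cost gives \eqref{identity}.
\end{proof}

\begin{thm}\label{thm:LQ}
A pair $(\Theta,\nu)\in\cD(\R^{m\times n})\times\LP(\R^m)$ is closed-loop optimal
for Problem (M-LQ) if and only if $\Theta$ is a stabilizer and there are a
solution $P\in\cD(\mathbb S^n)$ and an $L^2$-solution $(\eta,z)$ of
\begin{gather}
\cM-\cL R^{-1}\cL^\top=0,\label{care}\\
d\eta=\big[(\cL R^{-1}B^\top-A^\top)\eta+\cL R^{-1}\rho-Pb-q\big]dt+z\dN,
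\label{bsde}
\end{gather}
such that
\begin{equation}\label{stat}
R\Theta+\cL^\top=0,\qquad R\nu+B^\top\eta+\rho=0 .
\end{equation}
\end{thm}

\begin{proof}
Let $\Theta$ be a stabilizer. If $G=R\Theta+\cL^\top$ vanishes, then
$\Theta^\top=-\cL R^{-1}$, so the equations \eqref{lyap}--\eqref{lin} coincide
with \eqref{care}--\eqref{bsde}. For solutions of these equations, and with
$w^*\triangleq-R^{-1}\widetilde\rho\in\LP(\R^m)$, identity \eqref{identity} then
gives
\begin{equation}\label{square}
J_\Theta(x,i;w)-J_\Theta(x,i;w^*)=\E_i\int_0^\infty\ip{R(w-w^*)}{w-w^*}\,dt .
\end{equation}

\textbf{Sufficiency.} Condition \eqref{stat} says that $G=0$ and $\nu=w^*$. Hence
\eqref{square} implies \eqref{opt}.

\textbf{Necessity.} Let $(\Theta,\nu)$ be closed-loop optimal, and take $P$ and
$(\eta,z)$ from \eqref{lyap}--\eqref{lin}. Fix $i$ and $w$. We have
$X^{x,w}=\Phi_\Theta x+X^{0,w}$, and likewise for $\nu$. Thus \eqref{opt} and
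\eqref{identity} give
\[
0\le J_\Theta(x,i;w)-J_\Theta(x,i;\nu)
=2\,\E_i\int_0^\infty\ip{G\Phi_\Theta x}{w-\nu}\,dt+\kappa,\qquad x\in\R^n,
\]
where $\kappa=J_\Theta(0,i;w)-J_\Theta(0,i;\nu)$. A nonnegative affine function
on $\R^n$ is constant, so
\[
\E_i\int_0^\infty\ip{G\Phi_\Theta x}{w-\nu}\,dt=0\qquad\text{for all }(x,i,w).
\]
Choosing $w=\nu+G\Phi_\Theta x\in\LP(\R^m)$, we see that
$G(\alpha_t)\Phi_\Theta(t)x=0$ holds $dt\otimes d\mathbb P_i$-a.e. This process
is right-continuous and starts from $G(i)x$ under $\mathbb P_i$. Hence $G(i)x=0$
for all $x$ and $i$, that is, $G=0$. Equations \eqref{care}, \eqref{bsde} and
\eqref{square} follow. Finally, since $R>0$, \eqref{opt} and \eqref{square} with
$w=\nu$ force $\nu=w^*$ under every $\mathbb P_i$. This proves \eqref{stat}.
\end{proof}

\section{Closed-loop Nash equilibria of Problem (M-GLQ)}\label{sec:game}

We now apply Theorem~\ref{thm:LQ} to the game \eqref{state}--\eqref{cost}. Below,
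$(k,l)$ stands for either $(1,2)$ or $(2,1)$. A \emph{strategy} of Player $k$ is
a pair $(\Theta_k,\nu_k)\in\cD(\R^{m_k\times n})\times\LP(\R^{m_k})$. When Player
$l$ uses $u_l=\Theta_lX+\nu_l$, the state equation becomes
\begin{equation}\label{statek}
\dot X=\widehat A_kX+B_ku_k+\widehat b_k,\qquad
\widehat A_k\triangleq A+B_l\Theta_l,\qquad
\widehat b_k\triangleq B_l\nu_l+b .
\end{equation}
The following notion of equilibrium is the one used in \cite{WLZ}.

\begin{defn}\label{def:nash}
The strategies $(\Theta_1,\nu_1;\Theta_2,\nu_2)$ form a \emph{closed-loop Nash
equilibrium} if $A+B_1\Theta_1+B_2\Theta_2$ satisfies Condition (A) and the
following holds for all $(x,i)$ and $k=1,2$. Let $X^*$ be the state when both
strategies are used. Let $u_k$ be any admissible control for \eqref{statek}, with
state $X$, and put $u_l=\Theta_lX+\nu_l$. Then
\[
J_k(x,i;\Theta_1X^*+\nu_1,\Theta_2X^*+\nu_2)\le J_k(x,i;u_1,u_2).
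\]
\end{defn}

For $P_k\in\cD(\mathbb S^n)$ and $r=1,2$, with $\sA$ formed from the coefficient
$A$ of \eqref{state}, set
\[
\cM_k\triangleq\sA P_k+Q^k,\qquad
\cL^k_r\triangleq P_kB_r+(S^k_r)^\top,\qquad
\widehat{\cL}_k\triangleq\cL^k_k+\Theta_l^\top R^k_{lk}.
\]
We can now prove the main theorem of \cite{WLZ}.

\begin{thm}\label{thm:game}
Assume \eqref{standing}. The strategies $(\Theta_1,\nu_1;\Theta_2,\nu_2)$ form a
closed-loop Nash equilibrium of Problem (M-GLQ) if and only if the following
conditions hold.
\begin{itemize}
\item[(i)] $A+B_1\Theta_1+B_2\Theta_2$ satisfies Condition (A).
\item[(ii)] There are $P_1,P_2\in\cD(\mathbb S^n)$ that satisfy, for $k=1,2$, the
CAREs
\begin{equation}\label{gcare}
\begin{aligned}
0={}&\cM_k-\cL^k_k(R^k_{kk})^{-1}(\cL^k_k)^\top
+\big[\cL^k_l-\cL^k_k(R^k_{kk})^{-1}R^k_{kl}\big]\Theta_l\\
&+\Theta_l^\top\big[\cL^k_l-\cL^k_k(R^k_{kk})^{-1}R^k_{kl}\big]^\top
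+\Theta_l^\top\big[R^k_{ll}-R^k_{lk}(R^k_{kk})^{-1}R^k_{kl}\big]\Theta_l
\end{aligned}
\end{equation}
and the constraints
\begin{equation}\label{gstat1}
R^k_{kk}\Theta_k+R^k_{kl}\Theta_l+(\cL^k_k)^\top=0 .
\end{equation}
\item[(iii)] With these $P_1,P_2$, the BSDEs
\begin{equation}\label{gbsde}
\begin{aligned}
d\eta_k=\Big\{&\big[\widehat{\cL}_k(R^k_{kk})^{-1}B_k^\top
-\widehat A_k^\top\big]\eta_k
-\big[(S^k_l)^\top+\Theta_l^\top R^k_{ll}\big]\nu_l\\
&+\widehat{\cL}_k(R^k_{kk})^{-1}\big(\rho^k_k+R^k_{kl}\nu_l\big)
-P_k\widehat b_k-q^k-\Theta_l^\top\rho^k_l\Big\}dt+z_k\dN,
\end{aligned}
\end{equation}
$k=1,2$, have $L^2$-solutions $(\eta_k,z_k)$ such that
\begin{equation}\label{gstat2}
R^k_{kk}\nu_k+R^k_{kl}\nu_l+B_k^\top\eta_k+\rho^k_k=0 .
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
Insert $u_l=\Theta_lX+\nu_l$ in $J_k$. Up to the finite term
$\E_i\int_0^\infty\ip{R^k_{ll}\nu_l+2\rho^k_l}{\nu_l}\,dt$, which does not depend
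on $u_k$, the result is the cost of Problem (M-LQ) with state equation
\eqref{statek} and weights
\begin{equation}\label{reduced}
\begin{gathered}
Q=Q^k+(S^k_l)^\top\Theta_l+\Theta_l^\top S^k_l+\Theta_l^\top R^k_{ll}\Theta_l,
\qquad S=S^k_k+R^k_{kl}\Theta_l,\qquad R=R^k_{kk},\\
q=q^k+\Theta_l^\top\rho^k_l+\big[(S^k_l)^\top+\Theta_l^\top R^k_{ll}\big]\nu_l,
\qquad\rho=\rho^k_k+R^k_{kl}\nu_l .
\end{gathered}
\end{equation}
Condition (i) says that $\Theta_k$ is a stabilizer for this problem. So the
strategies form an equilibrium exactly when $(\Theta_k,\nu_k)$ is closed-loop
optimal for it, for both values of $k$. With $P=P_k$, the matrices $\cM$ and
$\cL$ of this problem are
\[
\cM=\cM_k+\cL^k_l\Theta_l+\Theta_l^\top(\cL^k_l)^\top
+\Theta_l^\top R^k_{ll}\Theta_l,\qquad
\cL=\cL^k_k+\Theta_l^\top R^k_{lk}=\widehat{\cL}_k .
\]
Expanding $\cL R^{-1}\cL^\top$ turns \eqref{care} into \eqref{gcare}. Likewise,
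\eqref{bsde} is \eqref{gbsde}, and \eqref{stat} is the pair \eqref{gstat1},
\eqref{gstat2}. The assertion is therefore Theorem~\ref{thm:LQ}, applied once for
each player.
\end{proof}

\begin{rem}\label{rem:compare}
In \cite{WLZ} it is also assumed that $\alpha$ is irreducible, that
$R^k_{ll}>0$, and that $Q^k$ satisfies a semidefiniteness condition. None of
these was used above. Our equations are those of \cite[Section~4]{WLZ} with one
exception. In the arXiv text, the equation for $\eta_1$ contains
\begin{equation}\label{misprint}
\big(\cL^1_1-\Theta_2^\top R^1_{21}\big)(R^1_{11})^{-1}
\big(\rho^1_1-R^1_{12}\nu_2\big),
\end{equation}
where \eqref{gbsde} has two plus signs. This is a misprint: the equation for
$\eta_2$ there has the plus signs, and Example~\ref{ex:sign} shows that the
statement fails with \eqref{misprint}.
\end{rem}

\section{Examples}\label{sec:examples}

In both examples $n=m_1=m_2=1$, $\cS=\{1,2\}$ and $\pi_{12}=\pi_{21}=1$.
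Coefficients that are not mentioned are zero. Both games satisfy all the
assumptions of \cite{WLZ}.

\begin{exmp}\label{ex:sign}
Let $\dot X=u_1$ and
\[
J_1=\E_i\int_0^\infty\big[X^2+(u_1+u_2)^2\big]dt,\qquad
J_2=\E_i\int_0^\infty\big[u_1^2+u_2^2-2e^{-t}u_2\big]dt .
\]
Take $\Theta_1=-1$, $\Theta_2=0$, $\nu_1=-\frac12e^{-t}$ and $\nu_2=e^{-t}$.
Condition (i) of Theorem~\ref{thm:game} holds with $W=1$, and (ii) holds with
$P_1=1$ and $P_2=\frac12$. The drifts in \eqref{gbsde} are $\eta_1+\nu_2$ and
$\eta_2+\frac12\nu_1$. Hence (iii) holds with $\eta_1=-\frac12e^{-t}$,
$\eta_2=\frac18e^{-t}$ and $z_1=z_2=0$, and these strategies form an equilibrium.

For these strategies, \eqref{gstat1} and \eqref{gstat2} force $P_1=1$ and
$\eta_1=-\frac12e^{-t}$. With \eqref{misprint}, the drift of $\eta_1$ would be
$\eta_1-\nu_2=-\frac32e^{-t}$, whereas $\dot\eta_1=\frac12e^{-t}$.
\end{exmp}

\begin{exmp}\label{ex:indefinite}
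Let $\dot X=2X+u_1+u_2$ and
\[
J_k=\E_i\int_0^\infty\big[X^2+2\sigma(\alpha_t)Xu_l+u_1^2+u_2^2\big]dt,
\qquad\sigma(1)=2,\quad\sigma(2)=0 .
\]
For both players take $(P_k(1),P_k(2))=(1,2)$, $\Theta_k=-P_k$ and $\nu_k=0$. The
closed-loop coefficient is $0$ in regime $1$ and $-2$ in regime $2$. It satisfies
Condition (A) with $W=(2,1)$, for which the two expressions in that condition
equal $-1$ and $-3$. Constraint \eqref{gstat1} is clear, and \eqref{gcare} reads
$6-1-3-3+1=0$ in regime $1$ and $8-4-4-4+4=0$ in regime $2$. Condition (iii)
holds with $\eta_k=0$ and $z_k=0$, so we have an equilibrium.

Here the weights \eqref{reduced} satisfy $S=0$ and $Q(1)=1-4+1=-2$, although
$Q^k=1$. Thus the problem faced by one player need not inherit the positivity of
$Q^k$. This is why Theorem~\ref{thm:LQ} is stated without a sign condition on
$Q$.
\end{exmp}

\end{document}
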